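# How to Learn Offline at the Minimax Rate without Bellman Completeness?

Claude

*Autonomous unpublished manuscript*

## Abstract

We present Stop-Augmented Routing (STAR), a method for offline reinforcement learning with an arbitrary function class that contains the action values of all policies. The data are $O(n)$ transitions for each of $H$ steps, drawn from the marginals of an unknown behavior policy. STAR competes with every policy $\pi$ up to an error of order $H\sqrt{C(\pi)\log(NHn)/n}$, where $N$ is a covering number of the class and $C(\pi)$ is the concentrability of $\pi$ alone. When rewards and values lie in $[-1,1]$, we prove a lower bound that matches in $H$, $C$, $\log N$ and $n$. A variant evaluates any covered policy with the same error bound. Earlier positive results under this realizability assumption need linear features, complete trajectories and coverage of all policies, and we improve the rates of Tkachuk et al. in that setting as well. The proofs add a fictitious stop action to the MDP and then remove it without loss.

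## 1 Introduction

Offline reinforcement learning (RL) seeks a good policy from a fixed log of past decisions. For example, a hospital may release a table with one row per treatment, listing the patient's condition before and after it. The rows are not linked into histories. The doctors' rules are unknown and may depend on earlier visits, and many treatments were never tried. We would like to do as well as any policy that the table supports.

A natural modeling assumption is *all-policy realizability*: a given class contains $Q^\pi$ for every policy $\pi$. Unlike Bellman completeness, it survives any enlargement of the class. It does not suffice for arbitrary data distributions, even under full coverage [4]. It does suffice if the class is linear, the data are complete trajectories of a Markov policy, and all policies are covered [14, 15]. To our knowledge, the published literature leaves the general case open:

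*What is the sample complexity of offline RL under all-policy realizability, for a general class and with coverage of only one policy?*

Each standard approach meets an obstacle. Regression on Bellman backups needs the backups of incorrect hypotheses to stay in the class [1, 18]. Importance weighting needs a second class that contains the density ratio [16, 20]. The method of [14] skips states where actions hardly matter, which requires linear geometry to describe those states and trajectories to pass through them.

We answer the question with a construction resembling one of Fan et al. [3]. To handle missing goal labels, they add a fictitious terminating action, prove that the augmented MDP is equivalent to the original one, and need approximation assumptions only for the original one. Our construction concerns the dual of offline RL. **Every function of the state is the value of stopping in some action-augmented MDP, and stopping can be converted into a real policy whose value is at least as good a dual solution.** The augmented MDPs make the dual problem convex, and the conversion makes its solution realizable. Together they show that one member of the class per step is enough advice to construct a near-optimal policy.

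The table specializes our results to $d$ linear features and rewards in $[0,1]$, omitting logarithms.

| Work | Task | Class | Coverage | Behavior policy | Episodes |
|---|---|---|---|---|---|
| [14] | optimization | linear | all policies | Markov | $C^4H^7d^4/\epsilon^2$ |
| [15] | optimization | linear | all policies | Markov | $C^3H^7d^3/\epsilon^2$ |
| [15] | evaluation | linear | all policies | Markov, known | $C^5H^7d^3/\epsilon^2$ |
| This work | both | any | one policy | any | $CH^5d/\epsilon^2$ |

## 2 Related Work

**Offline RL without completeness.** Chen and Jiang [1] conjectured that realizability and concentrability are insufficient, and Foster et al. [4] proved it. Their data distributions violate Assumption 3.1 below. Jia et al. [6] showed that evaluation is exponentially hard even under that assumption if only the target policy's value is realizable. Liu et al. [9] proved hardness under $Q^*$-realizability and partial coverage. Xie and Jiang [19] avoid completeness through a stronger coverage condition.

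**All-policy realizability.** Weisz et al. [17] introduced state skipping for linear classes. They also exploit a fact that we use: any state value between those of the worst and best actions belongs to some policy. Tkachuk et al. [14, 15] brought their approach offline. Zheng [21] gives a computationally efficient algorithm, again for linear classes, trajectories of a Markov policy and all-policy coverage.

**Duality and online learning.** Our dual objective is that of the occupancy linear program with bounded density ratios, as in [12, 20]. Our final score is a Lagrangian lower bound of the kind used in [7, 16]. Those works take a weight class as input, whereas we construct the weights. The construction uses Hedge [5] over critics, in the spirit of [13], a virtual queue [11] and the exponential mechanism [10].

## 3 Preliminaries

**MDP setup.** There are finite state sets $\mathcal S_1,\dots,\mathcal S_H$ and a finite action set $\mathcal A$. Their sizes do not enter our bounds. We write $d_1$ for the initial distribution, $P$ for the transition kernel and $r_h(s,a)$ for the mean of the observed reward $R$. Policies are Markov and may be randomized. A policy $\pi$ has values $Q_h^\pi,V_h^\pi$, occupancies $d_h^\pi$ and return $J(\pi)$.

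Following the normalization of [6], we assume $|R|\le1$ and $|Q_h^\pi|\le1$ for all $\pi$. We add a dummy step $0$ with one state-action pair, zero reward and next state drawn from $d_1$. All functions at step $H+1$ are zero.

For a measure $m$, write $m[\phi]=\sum_x m(x)\phi(x)$ and $|m|=m[1]$. A state-action measure is identified with its state marginal when applied to a function of the state or compared with a state measure. For a decision rule $p$, let $f(s,p)=\sum_ap(a|s)f(s,a)$.

**Offline data.** For $h=0,\dots,H$ we have a dataset $\mathcal D_h$ of $3n$ tuples $(s,a,R,s')$ with $(s,a)\sim\mu_h$. All tuples are independent, and the $\mu_h$ are unknown.

**Assumption 3.1 (Admissibility).** For $h<H$, the law of $s'$ under $\mu_h$ is the state marginal of $\mu_{h+1}$.

This is the admissible data model of [6]. The marginals of any behavior policy satisfy it, including history-dependent policies and mixtures. Thus $3(H+1)n$ i.i.d. episodes yield such data if we keep one tuple from each.

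**Definition 3.2.** The concentrability of $\pi$ is $C(\pi)=\max_{h,s,a}d_h^\pi(s,a)/\mu_h(s,a)$, with $0/0=0$.

**Function classes.** The learner has sets $\mathcal F_h$ of at most $N$ functions $\mathcal S_h\times\mathcal A\to[-1,1]$. Let $\mathcal F=\prod_{h=1}^H\mathcal F_h$. Given a confidence level $\delta\in(0,1)$ and a *capacity* $B\ge1$, put
$$L=\log(20N^2Hn/\delta),\qquad \beta=\sqrt{BL/n},\qquad \lambda=\beta/B .$$
Then $L/(\lambda n)=\beta$ and $1/n\le\beta$. The symbols $O(\cdot)$, $\lesssim$ and $\gtrsim$ hide only absolute constants.

## 4 Stop-Augmented Routing (STAR)

We first describe the augmented MDPs and their equivalence to the original MDP, and then give the algorithms.

### 4.1 Action-Augmented MDP

Let $g=(g_1,\dots,g_H)$ be real functions of the state. Add a fictitious action $a^+$ that ends the episode and pays $g_h(s)$. The policy that always takes $a^+$ has value $g_h$, and a real action has advantage $r_h+Pg_{h+1}-g_h$ over it. For a measure $\nu$ on $\mathcal S_h$, define the *ceiling*
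$$\Gamma_h(\nu;g)=\nu[g_h]+B\sum_{j=h}^H\mu_j\big[(r_j+Pg_{j+1}-g_j)_+\big],\qquad \Phi_h(\nu)=\inf_g\Gamma_h(\nu;g).$$
The ceiling is convex in $g$, but $r_h+Pg_{h+1}$ need not be realizable. Values of real policies are realizable, but they need not form a convex set [2].

**Policy conversion.** We define a real policy $\sigma=\sigma(g)$ backwards in $h$. At each state it mixes a best and a worst action so that
$$V_h^\sigma(s)=\min\Big\{\max_aQ_h^\sigma(s,a),\ \max\big\{g_h(s),\ \min_aQ_h^\sigma(s,a)\big\}\Big\}. \tag{1}$$
The inner maximum is a stop-or-continue backup, as in [3]. The values of $\sigma(g)$ are continuous in $g$.

**Theorem 4.1 (Equivalence).**

(i) If $C(\pi)\le B$, then $J(\pi)\le\Phi_1(d_1)$.

(ii) Under Assumption 3.1, if $0\le\nu\le B\mu_h$, then $\Gamma_h(\nu;V^{\sigma(g)})\le\Gamma_h(\nu;g)$ for every $g$. Hence $\Phi_h(\nu)=\inf_\sigma\Gamma_h(\nu;V^\sigma)$, where $\sigma$ ranges over real policies.

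### 4.2 Method

STAR builds weights $W_h:\mathcal S_h\times\mathcal A\to[0,B]$ forwards from $W_0=1$. The weights at step $h-1$ send into step $h$ the *flow*
$$\nu_h(s')=\sum_{s,a}\mu_{h-1}(s,a)W_{h-1}(s,a)P(s'|s,a).$$
Assumption 3.1 gives $\nu_h\le B\mu_h$. We split each $\mathcal D_h$ into parts $\mathcal D_h^{\rm in},\mathcal D_h^{\rm out},\mathcal D_h^{\rm val}$ of size $n$, and write $\hat\mu_h$ for the average over $\mathcal D_h^{\rm val}$.

**Algorithm 1 (Routing at step $h$).** The inputs are $W_{h-1}$, a set $\mathcal U$ of critics, and a mode that specifies $\phi_t$ and $Z_t$. Let $q_1$ be uniform on $\mathcal U$ and let $\theta_1=0$. For $t=1,\dots,n$:

1. Set $\xi_t=\sum_uq_t(u)\,u$ and $\omega_t=B\,\mathbb 1\{\phi_t>\theta_t\}$.
2. Read the next tuple $(s,a,R,x_t)$ of $\mathcal D_{h-1}^{\rm out}$ and set $w_t=W_{h-1}(s,a)$.
3. Read the next pair $(s_t,a_t)$ of $\mathcal D_h^{\rm in}$ and set $y_t=\omega_t(s_t,a_t)$.
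4. Update $q_{t+1}(u)\propto q_t(u)e^{-\lambda Z_t(u)}$ and $\theta_{t+1}=\theta_t+\lambda(y_t-w_t)$.

Return $\bar\omega=\frac1n\sum_t\omega_t$.

**Control mode.** This mode takes a *guide* $f\in\mathcal F_h$. Let $\mathcal U=\mathcal F_h$, let $b_t$ be a greedy decision rule for $\xi_t$, and set
$$\phi_t=f-\xi_t,\qquad Z_t(u)=w_t\,u(x_t,b_t)-y_t\,u(s_t,a_t).$$
Call the output $\bar\omega^f$, and let $\bar b^f=\frac1n\sum_tb_t$. For any function $Q$ on $\mathcal S_h\times\mathcal A$, define the smoothed output
$$(W^Q,p^Q)=\sum_{f\in\mathcal F_h}\alpha_Q(f)\,(\bar\omega^f,\bar b^f),\qquad \alpha_Q(f)\propto\exp\big(-L\|Q-f\|_\infty/\beta\big). \tag{2}$$

**Algorithm 2 (STAR for optimization).** For each $B\in\{1,2,4,\dots\}$ with $H\beta\le1/20$, and each $(f_1,\dots,f_H)\in\mathcal F$:

1. For $h=1,\dots,H$, run Algorithm 1 from $W_{h-1}$ with every guide, and set $(W_h,p_h)=(W^{f_h},p^{f_h})$.
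2. Give the policy $p=(p_1,\dots,p_H)$ the score $\min_{u\in\mathcal F}\hat{\mathcal L}(u)-11\beta\hat m-H\beta$. Here $u_0=0$ and
$$\hat{\mathcal L}(u)=\sum_{h=0}^H\hat\mu_h\Big[W_h(s,a)\big(R+u_{h+1}(s',p_{h+1})-u_h(s,a)\big)\Big],\qquad \hat m=\sum_{h=0}^H\hat\mu_h[W_h].$$

Return a candidate $\pi^\dagger$ of highest score, or any policy if there is no candidate.

**Evaluation mode.** This mode takes a target policy $\pi$. Let $\mathcal U=\mathcal F_h\cup(-\mathcal F_h)$ and $\phi_t=\xi_t$. Write $u^\uparrow(s,a)=u(s,a)-\min_{a'}u(s,a')$, and define
$$\ell_t(s)=\max\{\theta_t,\min_a\xi_t(s,a)\},\qquad k_t=\frac{(\xi_t-\ell_t)_+}{\sum_uq_t(u)u^\uparrow},\qquad \tilde u_t=u-k_tu^\uparrow,$$
with $0/0=0$. The loss is
$$Z_t(u)=y_t\,\tilde u_t(s_t,a_t)-w_t\,\tilde u_t(x_t,\pi).$$

**Algorithm 3 (STAR for evaluation).** Given $\pi$ and $B$, return $0$ if $H\beta>1/20$. Otherwise run Algorithm 1 in evaluation mode for $h=1,\dots,H$, setting $W_h=\bar\omega$ each time. Return $\hat J=\sum_h\hat\mu_h[W_hR]$.

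**Interpretation.** Routing chooses weights on the logged pairs that the critics accept as a continuation of the incoming flow. The threshold $\theta_t$ keeps the total mass from growing.

In control mode, the guide should be the marginal value of one more unit of flow. That value depends on the flow, which depends on the guide in turn. Convexity of the ceiling gives a fixed point, and Theorem 4.1 makes it the value of a real policy. The smoothing in (2) lets us round it to a member of $\mathcal F_h$.

In evaluation mode, $\ell_t$ is the stop-or-continue backup with payoff $\theta_t$. Each critic is lowered towards its worst action until the mixture of critics is at most $\ell_t$. A true value function lowered in this way still describes a real policy.

**Remark 4.2.** The action $a^+$ is never executed, and we assume nothing about value functions of the augmented MDPs.

## 5 All-Policy Realizability Gives the Minimax Rate

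We now state our only approximation assumption and the main results. The proofs are in Appendix A.

**Assumption 5.1 (All-policy realizability).** For every policy $\sigma$ and step $h$, some $f\in\mathcal F_h$ satisfies $\|f-Q_h^\sigma\|_\infty\le1/n$.

For an infinite realizable class, take $\mathcal F_h$ to be a $1/n$-cover of it.

**Theorem 5.2 (Optimization).** Under Assumptions 3.1 and 5.1, with probability at least $1-\delta$, Algorithm 2 satisfies, simultaneously for all policies $\pi$,
$$J(\pi)-J(\pi^\dagger)\lesssim H\sqrt{\frac{C(\pi)L}{n}} .$$

**Theorem 5.3 (Evaluation).** Under Assumptions 3.1 and 5.1, if $C(\pi)\le B$, then with probability at least $1-\delta$, Algorithm 3 satisfies
$$|\hat J-J(\pi)|\lesssim H\sqrt{\frac{BL}{n}} .$$

**Theorem 5.4 (Lower bound).** Let $C\ge3$ and $N\ge(2n+1)^2$. For every learner there is an instance satisfying Assumptions 3.1 and 5.1, with $C(\pi)\le C$ for all $\pi$, on which with probability at least $1/7$
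$$\max_\pi J(\pi)-J(\pi^\dagger)\gtrsim\min\Big\{1,\ H\sqrt{\frac{C\log N}{n}}\Big\}.$$
This holds even if the behavior policy is Markov and known, and the learner receives $3n$ complete episodes instead.

**Interpretation.** Fix $\delta<1/7$ and consider the range of Theorem 5.4. If $n<H^2$, the lower bound is a constant, and regret is always at most $2$. Otherwise $L=O(\log N)$. Theorems 5.2 and 5.4 therefore match up to a constant, and the sample complexity of optimization is
$$\Theta\big(CH^2\log N/\epsilon^2\big)\quad\text{transitions per step.}$$
Algorithm 2 attains it without knowing $C$, without a policy class or a weight class, and without convexity of the function class.

**Remark 5.5.** For $d$ linear features and rewards in $[0,1]$, divide the rewards by $H$ and take a cover with $\log N=\tilde O(d)$. Both tasks then need $\tilde O(CH^4d/\epsilon^2)$ tuples per step, hence $\tilde O(CH^5d/\epsilon^2)$ episodes.

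**Remark 5.6.** Without Assumption 3.1, the sample size must grow with the number of states [4]. If Assumption 5.1 is required only of the target policy, evaluation needs exponentially many samples [6].

## 6 Discussion and Limitations

Our results are statistical, and we report no experiments. Algorithm 3 runs in time polynomial in $N,n,H$ and $|\mathcal A|$, but Algorithm 2 enumerates up to $N^H$ guide sequences.

Our optimality claim concerns optimization from independent transitions, in the normalization of Section 3. Extracting these transitions from episodes costs a factor $H$ that may be avoidable. If every realized return lies in $[0,1]$, Theorem 5.4 does not apply, and a variance-sensitive method might save another factor $H$. We do not claim that Theorem 5.3 is tight in $H$ or $\log N$.

## 7 Conclusion

We determined the minimax rate of offline policy optimization under all-policy realizability, for general function classes, admissible data and single-policy coverage. The same upper bound holds for evaluation with an unknown behavior policy. Both results rest on replacing a fictitious stop action by a mixture of real actions.

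## References

[1] J. Chen, N. Jiang. Information-theoretic considerations in batch reinforcement learning. ICML 2019.

[2] R. Dadashi, A. Ali Taïga, N. Le Roux, D. Schuurmans, M. Bellemare. The value function polytope in reinforcement learning. ICML 2019.

[3] Y. Fan, J. Li, A. Swaminathan, A. Modi, C.-A. Cheng. How to solve contextual goal-oriented problems with offline datasets? NeurIPS 2024.

[4] D. Foster, A. Krishnamurthy, D. Simchi-Levi, Y. Xu. Offline reinforcement learning: Fundamental barriers for value function approximation. COLT 2022.

[5] Y. Freund, R. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. JCSS, 1997.

[6] Z. Jia, A. Rakhlin, A. Sekhari, C.-Y. Wei. Offline reinforcement learning: Role of state aggregation and trajectory data. arXiv:2403.17091.

[7] N. Jiang, J. Huang. Minimax value interval for off-policy evaluation and policy optimization. NeurIPS 2020.

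[8] S. Kakutani. A generalization of Brouwer's fixed point theorem. Duke Math. J., 1941.

[9] H. Liu, B. Snyder, C.-Y. Wei. On the complexity of offline reinforcement learning with $Q^*$-approximation and partial coverage. arXiv:2602.12107.

[10] F. McSherry, K. Talwar. Mechanism design via differential privacy. FOCS 2007.

[11] M. Neely. *Stochastic Network Optimization with Application to Communication and Queueing Systems.* 2010.

[12] A. Ozdaglar, S. Pattathil, J. Zhang, K. Zhang. Revisiting the linear-programming framework for offline RL with general function approximation. ICML 2023.

[13] U. Syed, R. Schapire. A game-theoretic approach to apprenticeship learning. NeurIPS 2007.

[14] V. Tkachuk, G. Weisz, C. Szepesvári. Trajectory data suffices for statistically efficient learning in offline RL with linear $q^\pi$-realizability and concentrability. arXiv:2405.16809.

[15] V. Tkachuk, C. Szepesvári, X. Tan. Trajectory data suffices for statistically efficient policy evaluation in fixed-horizon offline RL with linear $q^\pi$-realizability and concentrability. arXiv:2510.03494.

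[16] M. Uehara, J. Huang, N. Jiang. Minimax weight and Q-function learning for off-policy evaluation. ICML 2020.

[17] G. Weisz, A. György, C. Szepesvári. Online RL in linearly $q^\pi$-realizable MDPs is as easy as in linear MDPs if you learn what to ignore. NeurIPS 2023.

[18] T. Xie, C.-A. Cheng, N. Jiang, P. Mineiro, A. Agarwal. Bellman-consistent pessimism for offline reinforcement learning. NeurIPS 2021.

[19] T. Xie, N. Jiang. Batch value-function approximation with only realizability. ICML 2021.

[20] W. Zhan, B. Huang, A. Huang, N. Jiang, J. Lee. Offline reinforcement learning with realizability and single-policy concentrability. COLT 2022.

[21] Z. Zheng. Computationally efficient offline policy optimization with all-policy linear realizability. arXiv:2611.11423.

## A Theoretical Analysis

### A.1 Equivalence of the Augmented and Original MDPs

**Proof of Theorem 4.1.** For (i), telescoping gives, for every $g$,
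$$J(\pi)=d_1[g_1]+\sum_hd_h^\pi[r_h+Pg_{h+1}-g_h]\le\Gamma_1(d_1;g).$$

For (ii), write $Q,V$ for the values of $\sigma(g)$. At every $(s,a)$,
$$(V_j-g_j)_++(Q_j-V_j)_+=(Q_j-g_j)_+ .$$
Indeed, if $g_j<\min_aQ_j$, then $g_j<V_j\le Q_j$. If $g_j>\max_aQ_j$, all three terms vanish. In the remaining case $V_j=g_j$.

Since $Q_j=r_j+PV_{j+1}$, we also have
$$(Q_j-g_j)_+\le(r_j+Pg_{j+1}-g_j)_++P(V_{j+1}-g_{j+1})_+ .$$
Let $\Delta_j=\mu_j[(V_j-g_j)_+]$, with $\Delta_{H+1}=0$. Integrating against $\mu_j$ and using Assumption 3.1 gives
$$\Delta_j+\mu_j[(Q_j-V_j)_+]\le\mu_j[(r_j+Pg_{j+1}-g_j)_+]+\Delta_{j+1}.$$
Sum over $j\ge h$, multiply by $B$, and add the inequality $\nu[V_h]\le\nu[g_h]+B\Delta_h$. ∎

### A.2 High-Probability Events

We need two lemmas, whose proofs are deferred to Section A.6. We write $\mathbb E_t$ for expectation given everything before round $t$, and $\operatorname{avg}$ for $\frac1n\sum_{t=1}^n$.

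**Lemma A.1.** Let $(X_t)$ be a finite adapted sequence with $|\lambda X_t|\le1/2$, and let $x>0$. For either choice of sign, with probability at least $1-e^{-x}$,
$$\pm\sum_t(X_t-\mathbb E_tX_t)\le\lambda\sum_tX_t^2+x/\lambda .$$

**Lemma A.2.** Fix $W_{h-1}$ with values in $[0,B]$ and $|\nu_h|\le2$. Suppose $\beta\le1/20$, $|\mathcal U|\le2N$, $|\phi_t|\le2$ and $|Z_t(u)|\le w_t+y_t$. With probability at least $1-4Ne^{-L}$, Algorithm 1 satisfies:

(a) $\mu_h[\bar\omega]\le|\nu_h|+11\beta$.

(b) For all $u\in\mathcal U$, $\operatorname{avg}\mathbb E_tZ_t(u)\ge\operatorname{avg}\mathbb E_tG_t-O(\beta)$, where
$$G_t=\sum_{u'}q_t(u')Z_t(u')+\theta_t(w_t-y_t).$$

Because $|\nu_{h+1}|=\mu_h[W_h]$ and $H\beta\le1/20$, part (a) inductively keeps all masses at most $1+11H\beta\le2$. This also holds for the mixtures in (2).

### A.3 Analysis of STAR for Optimization

Fix $B$, a step $h$ and weights $W_{h-1}$ whose flow $\nu=\nu_h$ has mass at most $1+11(h-1)\beta$. Let $\nu_W$ denote the flow that weights $W$ send into step $h+1$. Define
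$$I(W,p)=\min_{u\in\mathcal F_h}\big\{\nu[u(\cdot,p)]-\mu_h[Wu]\big\},\qquad M(W,p)=I(W,p)+\mu_h[Wr_h]+\Phi_{h+1}(\nu_W),$$
with $\Phi_{H+1}=0$.

**Lemma A.3 (A good guide exists).** With probability at least $1-4N^2e^{-L}$, some $f_h\in\mathcal F_h$ satisfies
$$M(W^{f_h},p^{f_h})\ge\Phi_h(\nu)-O(\beta),\qquad \mu_h[W^{f_h}]\le|\nu|+11\beta .$$

*Proof.* Work on the event that Lemma A.2 holds for every guide. The mass bound follows from part (a).

**Step 1: a single guide.** Define
$$T(f)=\inf_{v:\mathcal S_h\to\mathbb R}\big\{\nu[v]+B\mu_h[(f-v)_+]\big\}.$$
In the run with guide $f$, let $v_t=\max_a\xi_t(\cdot,a)+\theta_t$. By the definition of $\omega_t$,
$$\omega_t(f-\xi_t-\theta_t)=B(f-\xi_t-\theta_t)_+\ge B(f-v_t)_+ .$$
Hence
$$\mathbb E_tG_t=\nu[v_t]-\mu_h[\omega_t(\xi_t+\theta_t)]\ge T(f)-\mu_h[\omega_tf].$$
Moreover, $\operatorname{avg}\mathbb E_tZ_t(u)=\nu[u(\cdot,\bar b^f)]-\mu_h[\bar\omega^fu]$. Lemma A.2(b) therefore gives
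$$I(\bar\omega^f,\bar b^f)+\mu_h[\bar\omega^ff]\ge T(f)-O(\beta). \tag{3}$$

**Step 2: smoothing.** Let $Q=Q_h^\sigma$ for any policy $\sigma$. The distribution $\alpha_Q$ minimizes $\sum_f\alpha(f)\|Q-f\|_\infty$ minus $\beta/L$ times the entropy of $\alpha$. Comparing it with the point mass at the nearest $f$ gives
$$\sum_f\alpha_Q(f)\|Q-f\|_\infty\le\frac1n+\frac\beta L\log N\le2\beta .$$
Shifting $v$ by a constant shows $T(Q)\le T(f)+2\|Q-f\|_\infty$. We also have $|\mu_h[\bar\omega^f(Q-f)]|\le2\|Q-f\|_\infty$. Since $I$ is concave, averaging (3) under $\alpha_Q$ yields
$$I(W^Q,p^Q)+\mu_h[W^QQ]\ge T(Q)-O(\beta), \tag{4}$$
simultaneously for all $\sigma$.

**Step 3: a fixed point.** Let $K$ be the box of payoffs $(g_{h+1},\dots,g_H)$ with entries in $[-1,1]$. It is a single point if $h=H$. For $g\in K$, let $Q(g)=Q_h^{\sigma(g)}$ and let $\nu'(g)$ be the flow of $W^{Q(g)}$. For the fixed data, $\nu'(g)$ is continuous in $g$ by (1) and (2). Consider the correspondence
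$$g\ \mapsto\ \arg\min_{g'\in K}\Gamma_{h+1}(\nu'(g);g').$$
The ceiling is jointly continuous, and convex in $g'$. So the correspondence has nonempty convex values and a closed graph. Kakutani's theorem [8] states that such a correspondence, from a nonempty compact convex subset of Euclidean space to itself, has a fixed point. Call it $g^\circ$.

Put $\sigma=\sigma(g^\circ)$, $Q=Q_h^\sigma$ and $\nu'=\nu'(g^\circ)$. We have $\nu'\le B\mu_{h+1}$ when $h<H$, and all policy values lie in $K$. By Theorem 4.1(ii), the minimum over $K$ is $\Phi_{h+1}(\nu')$, and it is also attained at $V^\sigma$. With $c(\sigma)=B\sum_{j>h}\mu_j[(Q_j^\sigma-V_j^\sigma)_+]$, this gives
$$\mu_h[W^Qr_h]+\Phi_{h+1}(\nu')=\mu_h[W^QQ]+c(\sigma).$$
Using the payoffs $(v,V_{h+1}^\sigma,\dots,V_H^\sigma)$ in the definition of $\Phi_h$ gives $\Phi_h(\nu)\le T(Q)+c(\sigma)$. Together with (4), we obtain
$$M(W^Q,p^Q)\ge\Phi_h(\nu)-O(\beta).$$

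**Step 4: rounding.** Choose $f_h\in\mathcal F_h$ within $1/n$ of $Q$. Since $L/(n\beta)\le\beta$, the ratios $\alpha_{f_h}(f)/\alpha_Q(f)$ lie in $[e^{-2\beta},e^{2\beta}]$. Thus $\|\alpha_{f_h}-\alpha_Q\|_1\le3\beta$. By Theorem 4.1(ii),
$$M(W,p)=\inf_{u,\sigma'}\Big\{\nu[u(\cdot,p)]+\mu_h\big[W(Q_h^{\sigma'}-u)\big]+c(\sigma')\Big\}.$$
For $(W,p)=\sum_f\alpha(f)(\bar\omega^f,\bar b^f)$, each expression in braces is affine in $\alpha$, with linear coefficients of magnitude at most $6$. Replacing $Q$ by $f_h$ therefore changes $M$ by at most $18\beta$. ∎

**Proof of Theorem 5.2.** Algorithm 2 tries at most $n$ capacities. Its candidates are independent of the validation data. For a candidate, let $\mathcal L(u)$ be the expectation of $\hat{\mathcal L}(u)$ over those data.

**A good candidate.** Fix $B$ and choose $f_1,\dots,f_H$ successively by Lemma A.3. The choice of $f_h$ depends only on data read at steps up to $h$. Step $h+1$ reads $\mathcal D_h^{\rm out}$ and $\mathcal D_{h+1}^{\rm in}$, which are fresh, so the lemma applies conditionally. Writing $I_h$ for $I$ at step $h$ and telescoping,
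$$\min_{u\in\mathcal F}\mathcal L(u)=\sum_{h=1}^H\big(I_h(W_h,p_h)+\mu_h[W_hr_h]\big)\ge\Phi_1(d_1)-O(H\beta).$$

Apply Lemma A.1 to the weights on the validation data, with $x=L$. It gives $(1-\beta)\hat m\le2(H+1)+\beta$, so $\hat m=O(H)$.

Each summand of $n\hat{\mathcal L}(u)$ has magnitude at most $3W_h(s,a)$. Lemma A.1 with $x=HL$ and a union bound over $u\in\mathcal F$ give
$$\hat{\mathcal L}(u)\ge\mathcal L(u)-9\beta\hat m-H\beta .$$
This candidate therefore scores at least $\Phi_1(d_1)-O(H\beta)$. The failure probability, summed over all capacities, is at most $n(4N^2H+1+N)e^{-L}\le0.3\delta$.

**Pessimistic scores.** Take any candidate $p$ and substitute $(Q_1^p,\dots,Q_H^p)$ for $u$. The Bellman equation gives $\mathcal L(Q^p)=J(p)$. By Lemma A.1,
$$\hat{\mathcal L}(Q^p)\le J(p)+9\beta\hat m+H\beta$$
for all candidates, except with probability $nN^He^{-HL}\le\delta/20$. Rounding $Q^p$ into $\mathcal F$ changes $\hat{\mathcal L}$ by at most $2\hat m/n\le2\beta\hat m$. Hence every candidate's score is at most its return.

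**Performance bound.** Given $\pi$, let $B$ be the least power of two with $B\ge C(\pi)$. If Algorithm 2 tries this $B$, the two preceding parts and Theorem 4.1(i) give
$$J(\pi^\dagger)\ge\Phi_1(d_1)-O(H\beta)\ge J(\pi)-O(H\beta).$$
Otherwise $H\beta>1/20$, and the claim follows from $J(\pi)-J(\pi^\dagger)\le2$. ∎

### A.4 Analysis of STAR for Evaluation

We may assume $H\beta\le1/20$. Fix a step $h$ and an incoming flow $\nu=\nu_h$ as in Section A.3.

**Lemma A.4.** With probability at least $1-4Ne^{-L}$, we have $\mu_h[W_h]\le|\nu|+11\beta$, and every $u\in\mathcal U$ has a decision rule $\tau$ such that
$$\mu_h[W_hu]-d_h^\pi[u]\ge(\nu-d_h^\pi)[u(\cdot,\tau)]-O(\beta).$$

*Proof.* We have
$$\sum_uq_t(u)u^\uparrow\ge\xi_t-\min_a\xi_t\ge(\xi_t-\ell_t)_+,$$
so $k_t\in[0,1]$. Thus $\tilde u_t(s,a)$ lies between $\min_{a'}u(s,a')$ and $u(s,a)$. In particular $|\tilde u_t|\le1$, so Lemma A.2 applies and gives the mass bound.

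By construction, $\sum_uq_t(u)\tilde u_t=\min\{\xi_t,\ell_t\}$. This equals $\ell_t$ wherever $\omega_t>0$. At any state with $\ell_t>\theta_t$, every action has $\omega_t=B$. Hence
$$\mathbb E_tG_t\ge\mu_h[\omega_t(\ell_t-\theta_t)]-\nu[\ell_t-\theta_t]=(B\mu_h-\nu)[\ell_t-\theta_t]\ge0 .$$
Lemma A.2(b) now gives
$$\operatorname{avg}\big(\mu_h[\omega_t\tilde u_t]-\nu[\tilde u_t(\cdot,\pi)]\big)\ge-O(\beta). \tag{5}$$

The function $k_t$ vanishes wherever $\omega_t$ does, so $\omega_tk_t=Bk_t$. Using $d_h^\pi\le B\mu_h$ and $k_tu^\uparrow\ge0$,
$$\mu_h[\omega_t\tilde u_t]=\mu_h[\omega_tu]-B\mu_h[k_tu^\uparrow]\le\mu_h[\omega_tu]-d_h^\pi[u]+d_h^\pi[\tilde u_t(\cdot,\pi)].$$
Substitute this into (5). Finally, $\operatorname{avg}\tilde u_t(s,\pi)$ lies between $\min_au(s,a)$ and $\max_au(s,a)$, so it equals $u(s,\tau)$ for some decision rule $\tau$. ∎

**Proof of Theorem 5.3.** Apply Lemma A.4 conditionally at each step. For a policy $\sigma$, define
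$$e_h(\sigma)=\sum_{j=1}^{h-1}\big(\mu_j[W_jr_j]-d_j^\pi[r_j]\big)+(\nu_h-d_h^\pi)[V_h^\sigma].$$
Then $e_1=0$ and $e_{H+1}=\sum_j\mu_j[W_jr_j]-J(\pi)$.

Fix $\sigma$ and a sign $\varsigma\in\{\pm1\}$. Take $u\in\mathcal U$ within $1/n$ of $\varsigma Q_h^\sigma$, and let $\tau$ be its rule from Lemma A.4. Let $\sigma'$ use $\tau$ at step $h$ and follow $\sigma$ elsewhere. Then $u(\cdot,\tau)$ is within $1/n$ of $\varsigma V_h^{\sigma'}$. The Bellman equation gives
$$e_{h+1}(\sigma)-e_h(\sigma')=\mu_h[W_hQ_h^\sigma]-d_h^\pi[Q_h^\sigma]-(\nu_h-d_h^\pi)[V_h^{\sigma'}].$$
All masses are at most $2$, so Lemma A.4 implies $\varsigma e_{h+1}(\sigma)\ge\varsigma e_h(\sigma')-O(\beta)$. Using both signs,
$$\sup_\sigma|e_{h+1}(\sigma)|\le\sup_\sigma|e_h(\sigma)|+O(\beta).$$
Hence $|e_{H+1}|=O(H\beta)$.

On the validation data, Lemma A.1 gives $\hat m=O(H)$ and
$$\Big|\hat J-\sum_j\mu_j[W_jr_j]\Big|\le\beta\hat m+\beta .$$
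The total failure probability is at most $(4NH+3)e^{-L}\le\delta$. ∎

### A.5 Lower Bound

**Proof of Theorem 5.4.** We apply Assouad's standard argument to $H$ contextual bandits in series. Let
$$k=\big\lfloor\tfrac12\log_2N\big\rfloor,\qquad\gamma=\min\Big\{\frac1{2H},\ \frac17\sqrt{\frac{kC}{n}}\Big\}.$$
At each step the state is uniform on $\{1,\dots,k\}$, independently of the past. The actions are $-1,0,1$. The behavior policy plays each of $\pm1$ with probability $1/C$ and plays $0$ otherwise. Since $C\ge3$, every policy has $C(\pi)\le C$.

For $z\in\{\pm1\}^{H\times k}$, let the reward take values $\pm1$ with mean $\gamma az_{h,s}$. Each $Q_h^\sigma(s,a)$ equals $\gamma az_{h,s}$ plus a constant and has magnitude at most $1/2$. Let $\mathcal F_h$ consist of the functions $\gamma az'_s+j/n$, clipped to $[-1,1]$, for $z'\in\{\pm1\}^k$ and integers $|j|\le n$. It has at most $2^k(2n+1)\le N$ members and satisfies Assumption 5.1 for every $z$.

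In either data model, the KL divergence between the data laws for two vectors $z$ that differ in one coordinate is
$$3n\cdot\frac2{kC}\cdot\gamma\log\frac{1+\gamma}{1-\gamma}\le\frac{24n\gamma^2}{kC}\le\frac12 .$$
By Pinsker's inequality, their total variation distance is at most $1/2$.

Let $\bar a_{h,s}\in[-1,1]$ be the mean action of the returned policy at $(h,s)$. For uniformly random $z$, it follows that $\mathbb E[z_{h,s}\bar a_{h,s}]\le1/2$. The regret equals
$$\frac\gamma k\sum_{h,s}(1-z_{h,s}\bar a_{h,s}).$$
It lies in $[0,2H\gamma]$ and has mean at least $H\gamma/2$. So it is at least $H\gamma/4$ with probability at least $1/7$, and the same holds for some fixed $z$. ∎

### A.6 Proofs of Lemmas A.1 and A.2

**Proof of Lemma A.1.** For $|z|\le1/2$ we have $e^{z-z^2}\le1+z$. Hence
$$\mathbb E_t\exp\big(\lambda X_t-\lambda^2X_t^2-\lambda\mathbb E_tX_t\big)\le(1+\lambda\mathbb E_tX_t)e^{-\lambda\mathbb E_tX_t}\le1 .$$
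Apply Markov's inequality to the product over $t$. For the other sign, replace $X_t$ by $-X_t$. ∎

**Proof of Lemma A.2.** Each update moves $\theta_t$ by at most $\lambda B=\beta$. If $\theta_t\ge2$, then $y_t=0$ and the threshold does not increase. If $\theta_t<-2$, then $y_t=B\ge w_t$ and it does not decrease. So $|\theta_t|\le3$ throughout, and
$$\operatorname{avg}y_t=\operatorname{avg}w_t+\frac{\theta_{n+1}}{\lambda n}\le\operatorname{avg}w_t+3\beta .$$
Two applications of Lemma A.1 with $x=L$ give
$$(1-\beta)\operatorname{avg}w_t\le|\nu_h|+\beta,\qquad \mu_h[\bar\omega]\le(1+\beta)\operatorname{avg}y_t+\beta .$$
Therefore $\operatorname{avg}w_t\le|\nu_h|+4\beta$ and $\operatorname{avg}y_t\le|\nu_h|+7\beta\le3$, which proves (a). These bounds also give $\operatorname{avg}(w_t+y_t)\le5$, and hence
$$\lambda\operatorname{avg}(w_t+y_t)^2\le10\beta. \tag{6}$$

For (b), apply $e^{-z}\le1-z+z^2$, valid for $|z|\le1$, to the potential $\log\sum_u\exp(-\lambda\sum_tZ_t(u))$. This gives the usual Hedge bound
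$$\operatorname{avg}\Big(\sum_{u'}q_t(u')Z_t(u')-Z_t(u)\Big)\le\frac{\log|\mathcal U|}{\lambda n}+\lambda\operatorname{avg}(w_t+y_t)^2\le11\beta .$$
Summing the identity $\theta_{t+1}^2=\theta_t^2-2\lambda\theta_t(w_t-y_t)+\lambda^2(w_t-y_t)^2$ and using (6) gives $\operatorname{avg}\theta_t(w_t-y_t)\le5\beta$.

Thus $X_t=G_t-Z_t(u)$ satisfies $\operatorname{avg}X_t\le16\beta$. It also satisfies $|X_t|\le5(w_t+y_t)$, so $|\lambda X_t|\le10\beta\le1/2$. Lemma A.1 and (6) give
$$\operatorname{avg}\mathbb E_tX_t\le16\beta+250\beta+\beta,$$
which is (b). We used $|\mathcal U|+2\le4N$ events, each failing with probability at most $e^{-L}$. ∎
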